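# Sparse Graphs That Answer Every Nearest Neighbor Query: Algorithms and Tight Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph index should let greedy search find a $c$-approximate nearest neighbor of every query. Existing approximation algorithms optimize over $\alpha$-navigable graphs, which satisfy a sufficient condition for this. In Euclidean space that condition can cost an exponential factor in the degree. We optimize over the graphs on which greedy search actually works.

Call a graph on $n$ points in $\mathbb R^d$ *$(c,\varepsilon)$-searchable* if, for every query and starting vertex, each greedy step removes an $\varepsilon$ fraction of the excess squared distance until a $c$-approximate nearest neighbor is reached. With $\varepsilon=0$, this is exactly correctness of greedy search. Allowing an arbitrarily small constant-factor loss in $c$ and $\varepsilon$, we compute in polynomial time a graph in which every out-degree is within a factor
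$$O(\log n+1/\varepsilon)$$
of the optimum. The factor does not depend on the dimension. It also holds against randomized constructions that need only succeed with constant probability for each query and vertex. A sampling implementation takes time $\widetilde O(dn\cdot\mathrm{OPT}/\varepsilon)$.

We prove a hardness bound of $\Omega(1/\varepsilon)$, even when the output may have any constant accuracy and converge arbitrarily slowly. Hence, unless $\mathsf P=\mathsf{NP}$, the approximation threshold is $\Theta(1/\varepsilon)$ at $\varepsilon=(\log n)^{-C}$ for every $C\ge1$. The same reduction rules out polylogarithmic approximations to the optimal greedy query time. Finally, Euclidean geometry is essential: in $\ell_1$, no factor polynomial in $\log n$ and $1/\varepsilon$ is achievable unless $\mathsf P=\mathsf{NP}$.

## 1 Introduction

A graph index for a dataset $P\subset\mathbb R^d$ is a directed graph with vertex set $P$. Given a query $q\in\mathbb R^d$, *greedy search* starts at an arbitrary vertex and repeatedly moves to the out-neighbor closest to $q$, stopping when none is strictly closer than the current vertex. The answer $s$ should be a *$c$-approximate nearest neighbor*, meaning $\|q-s\|\le c\cdot\mathsf d(q,P)$, where $\mathsf d(q,P)=\min_{t\in P}\|q-t\|$. The out-degrees determine both the memory used and the cost of a step, so one wants the sparsest graph that works for the given dataset.

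**Sparsest Navigable Graphs.** A graph is *$\alpha$-navigable* if for all distinct $s,t\in P$, some out-neighbor $u$ of $s$ has $\|u-t\|<\|s-t\|/\alpha$. Indyk and Xu [IX23] showed that for $\alpha>1$, greedy search on such a graph converges geometrically to accuracy $\frac{\alpha+1}{\alpha-1}$. Khanna, Padaki and Waingarten [KPW25] and Conway et al. [CDF+25] observed that choosing the out-neighbors of a vertex is then a Set Cover problem. They showed that the sparsest navigable graph has approximation threshold $\Theta(\log n)$. Later work improved the bicriteria guarantees [CDF+26, CZ26b] and reduced the running time to $\widetilde O(n^2)$ for every $\alpha$ [CZ26a].

**From Data Points to Queries.** Navigability constrains only the queries that lie in $P$. All other queries are handled through the triangle inequality, which discards most of the geometry. A dense optimum therefore does not show that the dataset has no good index. The following definition places the requirement on the queries themselves.

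**Definition 1.1 (Searchability).** Let $c\ge1$ and $0\le\varepsilon<1$. Write $\mathrm{ex}_q(x)=\|q-x\|^2-\mathsf d(q,P)^2$.

- A pair $(s,q)\in P\times\mathbb R^d$ is *$c$-unsettled* if $\|q-s\|>c\cdot\mathsf d(q,P)$.
- A point $u$ makes *$\varepsilon$-progress* for $(s,q)$ if $\mathrm{ex}_q(u)<(1-\varepsilon)\,\mathrm{ex}_q(s)$.
- A graph on $P$ is *$(c,\varepsilon)$-searchable* if for every $c$-unsettled pair $(s,q)$, some out-neighbor of $s$ makes $\varepsilon$-progress.

We call $c$ the *accuracy* and $\varepsilon$ the *rate*. A graph is $(c,0)$-searchable if and only if greedy search returns a $c$-approximate nearest neighbor for every query and every start. These are the proximity graphs studied in [LT25]. Restricting the definition to $q\in P$ gives $\alpha$-navigability with $\alpha=(1-\varepsilon)^{-1/2}$.

A positive rate bounds the number of steps (Claim 2.2). It is also necessary when distances are computed inexactly, as they are in quantized indexes. Suppose greedy search stays correct when each distance may be overestimated by a factor of up to $\alpha$. Then every unsettled pair has a neighbor with $\alpha\|q-u\|<\|q-s\|$, so the graph is $(c,1-\alpha^{-2})$-searchable.

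**Motivating Questions and Contributions.** We ask whether the instance-by-instance guarantees of [KPW25] can be obtained for the search problem itself.

- Can the sparsest searchable graph be approximated in high dimension, although every vertex must now serve a continuum of queries?
- Does this problem still have the approximability of Set Cover? If not, what determines its threshold?

We answer the first question positively. For the second, the threshold turns out to be governed by the reciprocal of the rate.

### 1.1 Overview of Results

Throughout, $n=|P|\ge2$, and $\Delta$ is the ratio of the largest to the smallest distance between distinct points of $P$. In this overview, $c$ and the slack $\eta>0$ are constants.

**The Cost of Navigability (Theorem 1).** The Boolean cube has a graph of degree $\log_2n$ on which greedy search is exact for all queries. On the same dataset, every $\alpha$-navigable graph with constant $\alpha>1$ has degree $n^{\Omega(1)}$. The exponent tends to $1$ as $\alpha$ grows.

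**A Dimension-Free Approximation (Theorems 2 and 3).** We compute a $((1+\eta)c,(1-\eta)\varepsilon)$-searchable graph in which each out-degree is at most
$$O\big(\log n+\min\{1/\varepsilon,\Delta^2\}\big)$$
times the corresponding degree in any $(c,\varepsilon)$-searchable graph. Thus, whenever a dataset has a graph of polylogarithmic degree and inverse-polylogarithmic rate, we find one. For $\varepsilon\ge1/\log n$, the factor is the same $O(\log n)$ known for navigability.

The algorithm maintains one trial query for each possible nearest neighbor. It greedily picks an edge that helps many trial queries, and then moves those queries toward the region where the edge does not help. Each trial query needs only $O(1/\varepsilon)$ moves. Exponential weights make this cost add to the $\log n$ of Set Cover instead of multiplying it.

**Matching Hardness (Theorem 4).** A factor $\Omega(1/\varepsilon)$ is unavoidable, even if the output need only be $(\bar c,0)$-searchable for an arbitrarily large constant $\bar c$. This matches Theorem 2 up to a constant at $\varepsilon=(\log n)^{-C}$, for every $C\ge1$. Without a rate, optimal sparsity and optimal query time are both hard to approximate within $2^{(\log n)^{1-\beta}}$, unless $\mathsf{NP}$ has quasipolynomial-time algorithms.

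**The Role of Euclidean Geometry (Theorem 5).** In $\ell_1$, at rate $n^{-\beta}$, the problem is hard to approximate within $n^{1/2-\beta}$. The Euclidean factor at that rate is $O(n^\beta)$.

**Related Work and Scope.** Guarantees for queries outside the dataset are known in low doubling dimension [IX23, GKSW25, LT25, GHSV26], for random data (see [Lu26]), and for generalized search with Steiner points [DDD+26]. These bounds are not relative to the best graph for the input dataset. General methods for geometric covering [Cla93, BG95] lose a factor at least linear in the dimension.

Our update rule is the relaxation method of Agmon, Motzkin and Schoenberg [Agm54, MS54], and exponential weights are standard for covering problems [You95]. For the case of a single point, a related bound on convex hulls of random samples appears in [HLO23]. The fast implementation adapts the sampling routine of [KPW25].

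The Euclidean reduction uses agreement among many provers, as in [Fei98], and replicates its gadget in the spirit of [KPW25]. The parameter $1/\varepsilon$ resembles the condition number in sparse regression. See [Nat95, FKT15] for that problem, and [LMW26] for a barrier based on small-set expansion.

Our benchmark is greedy search from every start. We make no optimality claim against beam search or fixed entry points. For $\varepsilon\gg1/\log n$, we leave open whether the additive $\log n$ is necessary.

### 1.2 Organization of the Paper

Section 2 collects definitions and tools. Section 3 separates searchability from navigability. Section 4 gives the algorithms. Sections 5 and 6 prove hardness in $\ell_2$ and $\ell_1$, respectively.

## 2 Preliminaries

### 2.1 The Sparsest Search Graph Problem

Given $P$, $c$ and $\varepsilon$, we seek a $(c,\varepsilon)$-searchable graph minimizing either the maximum or the average out-degree. Our algorithm competes with a relaxation that lower-bounds both objectives.

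**Definition 2.1 (Fractional Degree).** For $s\in P$, let $k_s$ be the minimum of $\sum_{u\ne s}x_u$ over $x\ge0$ subject to
$$\sum_{u\text{ makes }\varepsilon\text{-progress for }(s,q)}x_u\ \ge\ 1\qquad\text{for every $c$-unsettled }(s,q).$$

There are finitely many distinct constraints, and an optimal solution has $x_u\le1$. Every $(c,\varepsilon)$-searchable graph has $\deg(s)\ge k_s\ge1$. Now consider a random graph that, for each fixed unsettled pair, contains an edge making $\varepsilon$-progress with probability at least $1/2$. Then $x_u=2\Pr[(s,u)\text{ is an edge}]$ is feasible, so $\mathbb E\deg(s)\ge k_s/2$.

Define the *gain* of $x$ by
$$g_{s,q}(x)=\|q-s\|^2-\|q-x\|^2.$$
We write $g_q$ when $s=0$. Since $\mathrm{ex}_q(s)=\max_{t\in P}g_{s,q}(t)$, a point $u$ makes $\varepsilon$-progress exactly when $g_{s,q}(u)>\varepsilon\max_tg_{s,q}(t)$. Consequently, a graph is $(c,\varepsilon)$-searchable if and only if, for all $s,t\in P$ and all $q$,
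$$\|q-s\|>c\|q-t\|\quad\Longrightarrow\quad g_{s,q}(u)>\varepsilon\,g_{s,q}(t)\ \text{ for some out-neighbor $u$ of $s$.}\tag{1}$$

### 2.2 The Geometry of Unsettled Queries

For $c>1$, put $\theta_c=\frac{c-1}{c+1}$. The first two claims hold in every norm.

**Claim 2.1.** Let $c>1$, $r=\|s-t\|>0$ and $\|q-s\|\ge c\|q-t\|$.

1. We have $r/2\le\|q-s\|\le r/\theta_c$ and $\theta_cr^2\le g_{s,q}(t)\le r^2/\theta_c$.
2. If $y\in\{s,t\}$ and $\|y'-y\|\le\xi r$ with $\xi\le1$, then $\big|\|q-y'\|^2-\|q-y\|^2\big|\le3\xi\theta_c^{-2}\,g_{s,q}(t)$.

*Proof.* Let $a=\|q-s\|$ and $b=\|q-t\|$. Then $\theta_c(a+b)\le a-b\le r\le a+b$ and $g_{s,q}(t)=(a-b)(a+b)$. This gives the first part. The difference in the second part is at most $\xi r(2r/\theta_c+\xi r)\le3\xi r^2/\theta_c$, and $r^2\le g_{s,q}(t)/\theta_c$. ∎

**Claim 2.2.** If $c>1$ and $\varepsilon>0$, greedy search on a $(c,\varepsilon)$-searchable graph reaches a $c$-approximate nearest neighbor within $\lceil2\varepsilon^{-1}\ln(\Delta/\theta_c)\rceil$ steps.

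*Proof.* Scale the smallest distance in $P$ to $1$. By Claim 2.1, the excess of an unsettled pair lies in $[\theta_c,\Delta^2/\theta_c]$. Each step from such a pair multiplies the excess by less than $1-\varepsilon$. ∎

In Euclidean space, $g_{s,q}(x)=2\langle q-s,x-s\rangle-\|x-s\|^2$ is affine in $q$. Several short edges can therefore serve a target jointly.

**Claim 2.3.** In Euclidean space, let $t\ne s$, and suppose that $t-s=\sum_{u\in U}\beta_u(u-s)$ with all $\beta_u>0$ and $\sum_u\beta_u\|u-s\|^2\le\|t-s\|^2$. Then for every $q$, some $u\in U$ has $g_{s,q}(u)\ge g_{s,q}(t)/\sum_u\beta_u$.

*Proof.* We have $\sum_u\beta_ug_{s,q}(u)=2\langle q-s,t-s\rangle-\sum_u\beta_u\|u-s\|^2\ge g_{s,q}(t)$. ∎

### 2.3 Label Cover and Hypergraph Vertex Cover

A Label Cover instance consists of a bipartite graph with sides $V$ and $W$, a distribution with full support on its edges, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ satisfies the edge $(v,w)$ if $\pi_{vw}(\ell(v))=\ell(w)$. The *value* is the largest probability that a labeling satisfies a random edge.

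**Lemma 2.4.**

1. [MR10, DS14] For every constant $C>0$, it is NP-hard to distinguish instances of size $m$ with value $1$ from those with value at most $(\log m)^{-C}$.
2. [ALM+98, Raz98] For every $k\ge1$, a 3SAT formula of size $m$ can be mapped in time $m^{O(k)}$ to an instance with value $1$ if the formula is satisfiable, and value $2^{-\Omega(k)}$ otherwise.

We assume that the marginal distribution on $V$ is uniform. To arrange this in an unweighted instance, replace each $v\in V$ by $\deg(v)$ clones that share the probability of each of its edges equally. The value does not change.

**Lemma 2.5 ([DGKR05]).** For every $\gamma>0$ there is an $r$ such that it is NP-hard to distinguish $r$-uniform hypergraphs on $m$ vertices with a vertex cover of size at most $\gamma m$ from those in which every vertex cover has size at least $(1-\gamma)m$.

## 3 An Exponential Gap for $\alpha$-Navigable Graphs

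For $\alpha$-navigability to imply accuracy $c>1$, one needs $\alpha\ge\frac{c+1}{c-1}$, even on a line. Otherwise, choose $\alpha<a<\frac{c+1}{c-1}$. Take the complete graph on $\{0,1,1+1/a\}$ and delete the edge from $0$ to $1$. The graph remains $\alpha$-navigable. However, the query $(1+1/a)/2$ is stuck at $0$, with accuracy $\frac{a+1}{a-1}>c$.

Any constant $\alpha>1$ can be very expensive. Let $h$ denote the binary entropy function.

**Theorem 1.** Let $P=\{0,1\}^m\subset\mathbb R^m$, with $m\ge2$ and $n=2^m$.

- There is a $(1,\frac1{m+1})$-searchable graph on $P$ with out-degree $m$.
- For every $\alpha>1$, each vertex of each $\alpha$-navigable graph on $P$ has out-degree at least $\frac14n^{1-h(1/(2\alpha^2))}$.

*Proof.* Join points that differ in one coordinate. Each difference $t-s$ is a sum of at most $m$ orthogonal edge vectors at $s$. Claim 2.3 with all $\beta_u=1$ then gives (1).

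For the second statement, fix $s$. At least $2^{m-1}-1\ge n/4$ other points $t$ are within Hamming distance $m/2$ of $s$. Each of them must be within Hamming distance $m/(2\alpha^2)$ of an out-neighbor of $s$. A Hamming ball of that radius contains at most $n^{h(1/(2\alpha^2))}$ points. ∎

On this dataset, for any constant accuracy above $1$, the algorithm of the next section produces degree $O(\log^2n)$. By Claim 2.2, its graph needs $O(\log n\log\log n)$ greedy steps.

## 4 A Dimension-Free Approximation Algorithm

Fix $c\ge1$, $\varepsilon\in[0,1)$ and $\eta\in(0,1)$. Set
$$c'=(1+\eta)c,\qquad\varepsilon'=(1-\eta)\varepsilon,\qquad\theta=\theta_{c'},\qquad T=\left\lceil\frac8{\eta^2\theta^4(\varepsilon+\Delta^{-2})}\right\rceil.$$
Since $\theta\ge\eta/3$, we have $T=O_\eta(\min\{1/\varepsilon,\Delta^2\})$, uniformly in $c$.

**Theorem 2.** For $P\subset\mathbb R^d$ with the Euclidean norm, a deterministic polynomial-time algorithm outputs a $(c',\varepsilon')$-searchable graph with
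$$\deg(s)\le2(\ln n+T)\,k_s\qquad\text{for every }s\in P.$$

**Theorem 3.** A randomized algorithm achieves the same guarantee, with $32$ in place of $2$, using $\widetilde O(dnT\cdot\mathrm{OPT})$ arithmetic operations, with high probability. Here $\mathrm{OPT}$ is the minimum number of edges in a $(c,\varepsilon)$-searchable graph.

If $T\ge n$, the complete graph satisfies both theorems. We therefore assume $T<n$.

### 4.1 Set Cover with Moving Elements

We treat each source separately. Fix $s$, and translate so that $s=0$. For $t,u\in P\setminus\{s\}$, define
$$B_t=\{q:\|q\|\ge c'\|q-t\|\},\qquad H_{t,u}=\{q:g_q(u)\le\varepsilon'g_q(t)\}.$$
The set $B_t$ is the ball with center $\frac{c'^2}{c'^2-1}t$ and radius $\rho_t=\frac{c'}{c'^2-1}\|t\|$. The set $H_{t,u}$ is defined by one linear inequality in $q$, and it contains the queries for which the edge $(s,u)$ is inadequate.

By (1), it suffices to choose out-neighbors $u$ so that $B_t\cap\bigcap_uH_{t,u}=\emptyset$ for every $t$. We say that $u$ *cuts* $(t,q)$ if
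$$\operatorname{dist}(q,H_{t,u})^2>\rho_t^2/T,$$
where the distance to the empty set is infinite.

> **Algorithm 1: Choosing the out-neighbors of $s$**
>
> 1. For each $t\ne s$, let the trial query $q_t$ be the center of $B_t$, and let $b_t=0$. Call $t$ *active* while $b_t<T$, and give it weight $2^{-b_t}$.
> 2. While some target is active:
>    - Choose $u\ne s$ maximizing the total weight of the active $t$ for which $u$ cuts $(t,q_t)$. Add the edge $(s,u)$ if it is not already present.
>    - For each such $t$, project $q_t$ onto $H_{t,u}$ (unless that set is empty), project the result onto $B_t$, and increase $b_t$ by one.

We first show that $T$ updates take care of the whole ball $B_t$.

**Lemma 4.1.** Once $b_t=T$, no point of $B_t$ lies in $H_{t,u}$ for all chosen $u$.

*Proof.* Suppose $q^*$ is such a point. Initially $\|q_t-q^*\|^2\le\rho_t^2$. If $\Pi$ is the projection onto a closed convex set containing $q^*$, then
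$$\|\Pi q-q^*\|^2\le\|q-q^*\|^2-\|q-\Pi q\|^2.$$
Each update therefore decreases $\|q_t-q^*\|^2$ by more than $\rho_t^2/T$. This cannot happen $T$ times. ∎

The next lemma supplies the cuts. An edge that helps a query may help it only barely. We therefore use the edges that help a query slightly closer to $s$. This creates a surplus proportional to the squared length of the edge, which is what makes $T$ linear in $1/\varepsilon$.

**Lemma 4.2.** For every $t\ne s$ and $q\in B_t$, there is a $c$-unsettled pair $(s,p)$ such that every $u\in P$ making $\varepsilon$-progress for $(s,p)$ cuts $(t,q)$.

*Proof.* Let $\delta=\eta\theta/(c'+1)$ and $p=q/(1+\delta)$. By Claim 2.1, $p\ne0$. The pair $(s,p)$ is $c$-unsettled because
$$\|p-t\|\le\|q-t\|+\delta\|p\|\le\Big(\frac{1+\delta}{c'}+\delta\Big)\|p\|=\frac{1+\eta\theta}{c'}\|p\|<\frac{\|p\|}c.$$
For every $x$ we have the identity
$$g_q(x)=(1+\delta)g_p(x)+\delta\|x\|^2.\tag{2}$$

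Let $u$ make $\varepsilon$-progress for $(s,p)$. Then $g_p(u)>\varepsilon g_p(t)$, so (2) gives
$$g_q(u)-\varepsilon g_q(t)>\delta\big(\|u\|^2-\varepsilon\|t\|^2\big).$$
By Claim 2.1, $\eta\varepsilon g_q(t)\ge\eta\varepsilon\theta\|t\|^2\ge2\delta\varepsilon\|t\|^2$. Adding these two inequalities yields
$$g_q(u)-\varepsilon'g_q(t)>\delta Z,\qquad\text{where }Z=\|u\|^2+\varepsilon\|t\|^2.$$

The left side is an affine function of $q$. Its gradient is $2(u-\varepsilon't)$, which has squared norm at most $8Z$. Since $\|u\|\ge\|t\|/\Delta$,
$$\operatorname{dist}(q,H_{t,u})^2>\frac{\delta^2Z}8\ge\frac{\delta^2\|t\|^2(\varepsilon+\Delta^{-2})}8.$$
Finally,
$$\frac{\rho_t}{\delta\|t\|}=\frac{c'}{(c'-1)\eta\theta}\le\frac1{\eta\theta^2},$$
so the lower bound on the squared distance is at least $\rho_t^2/T$. ∎

*Proof of Theorem 2.* Let $x$ attain $k_s$, and let $\Phi$ be the total weight of the active targets. For each $u$, let $a(u)\Phi$ be the weight of the active $t$ for which $u$ cuts $(t,q_t)$.

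By Lemma 4.2, the points that cut any one pair $(t,q_t)$ have total $x$-value at least $1$. Averaging over the active targets according to their weights gives
$$\sum_ux_u\,a(u)\ge1.\tag{3}$$
The chosen point therefore has $a(u)\ge1/k_s$. Every target it cuts loses at least half its weight, so the iteration multiplies $\Phi$ by at most $1-\frac1{2k_s}$.

Initially $\Phi<n$, and $\Phi\ge2^{-(T-1)}$ as long as some target is active. The number of iterations is thus at most
$$2k_s\big(\ln n+(T-1)\ln2\big)+1\le2k_s(\ln n+T).$$
Each iteration adds at most one edge. By Lemma 4.1 and (1), the resulting graph is $(c',\varepsilon')$-searchable.

An iteration uses $O(n^2d)$ arithmetic operations, counting square roots. For rational inputs, one can keep the bit lengths polynomial by rounding each new $q_t$ to a rational point of $B_t$ within distance $\rho_t/(16T)$. Rounding increases $\|q_t-q^*\|^2$ by at most $\rho_t^2/(4T)$. Lemma 4.1 then holds if targets stay active for $\lceil4T/3\rceil$ updates. The degree bound is unchanged, since $(\lceil4T/3\rceil-1)\ln2\le T-\frac14$ and the initial potential is at most $n-1$, except possibly for one extra iteration. That extra iteration is also absorbed: $\theta<1$ and $\varepsilon+\Delta^{-2}<2$ give $T\ge5$, and for such $T$ we have $(\lceil4T/3\rceil-1)\ln2\le T-\frac12$. ∎

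### 4.2 A Faster Implementation

It is enough to maximize $a(u)$ approximately. We use a weighted version of the multiscale sampling in [KPW25].

*Proof of Theorem 3.* Let $k=\lceil k_s\rceil$, and sort the values $a(u)$ as $a_1\ge a_2\ge\cdots$. By (3) and $x_u\le1$, we have $a_1+\dots+a_k\ge1$. The terms of this sum that are at least $1/(2k)$ add up to at least $1/2$. Comparing them with the harmonic series gives an index $\ell\le k$ with
$$a_\ell\ge\max\Big\{\frac1{2k},\ \frac1{2\ell(1+\ln n)}\Big\}.$$

Let $C$ be a large constant. For each $j=0,\dots,\lfloor\log_2n\rfloor$, draw $\lceil Cn2^{-j}\ln n\rceil$ uniform candidates $u$. Test each candidate on $\lceil C^22^j\ln^2n\rceil$ active targets, drawn independently in proportion to their weights. Keep the candidate if it cuts at least $C\ln n$ of them. Choose the kept candidate with the largest empirical frequency, or an arbitrary point if none is kept.

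With probability $1-n^{-\Omega(C)}$, the following events hold, the last two by Chernoff bounds.

- At the level with $2^j\le\ell<2^{j+1}$, one of the best $\ell$ candidates is drawn. Its expected number of cuts is at least $2C\ln n$.
- Every candidate with at least $\frac C2\ln n$ expected cuts is estimated within a factor $2$.
- No other candidate is kept.

The chosen point then has $a(u)\ge a_\ell/4\ge1/(16k_s)$. The potential argument bounds the number of iterations by $32k_s(\ln n+T)$. Each iteration performs $\widetilde O(n)$ tests and at most $n$ updates, each costing $O(d)$. The theorem follows from $\sum_sk_s\le\mathrm{OPT}$ and a union bound over the polynomially many iterations. ∎

### 4.3 Consequences

For bounded aspect ratio, we can compete with the true optimal query time, with no assumption on the rate. Let $Q^*$ be the minimum, over all $(c,0)$-searchable graphs, of the worst-case number of distances evaluated by greedy search.

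**Corollary 4.3.** For constant $c$ and $\eta$, one can compute in polynomial time a graph on which greedy search reaches a $(1+\eta)^2c$-approximate nearest neighbor within
$$O\big(\Delta^2\log(2\Delta)\,(\log n+\Delta^2)\big)\cdot Q^*$$
distance evaluations, for every query and every start.

*Proof.* A graph attaining $Q^*$ has maximum out-degree at most $Q^*$. We claim that it is $(c',\delta\theta\Delta^{-2})$-searchable. Let $q\in B_t$, and take $p$ and $\delta$ from Lemma 4.2. Some out-neighbor $u$ has $g_p(u)>0$. By (2) and Claim 2.1,
$$g_q(u)>\delta\|u\|^2\ge\delta\theta\Delta^{-2}g_q(t),$$
which proves the claim. Now apply Theorem 2 with this accuracy and rate, followed by Claim 2.2. ∎

**Remark 4.4 (No loss in accuracy).** For $c>1$ and $\varepsilon>0$, Theorems 2 and 3 also hold with $c'=c$, $\theta=\theta_c$ and $T=\lceil37/(\eta^2\varepsilon^2\theta^6)\rceil$. Only the proof of Lemma 4.2 changes. Take $p$ in the interior of $B_t$, so close to $q$ that $g_p(u)>\varepsilon g_p(t)$ implies $g_q(u)\ge\varepsilon g_q(t)$ for all $u\in P$. For such $u$, we have $g_q(u)-\varepsilon'g_q(t)\ge\eta\varepsilon\theta\|t\|^2$ and $\|u\|\le2\|q\|\le2\|t\|/\theta$. Hence $\operatorname{dist}(q,H_{t,u})\ge\eta\varepsilon\theta^2\|t\|/6$, while $\rho_t\le\|t\|/\theta$.

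**Remark 4.5 (Repairing an index).** The same factor applies to the number of edges that must be *added* to a given graph. Before each iteration, perform updates with the existing edges until none of them cuts an active pair. By Lemma 4.2, every feasible augmentation then contains a new edge cutting each active pair, so (3) holds for its indicator vector.

## 5 A Matching Hardness of Approximation

**Theorem 4.** For all constants $\bar c\ge c>1$ there is a $\kappa>0$ with the following property. Suppose a polynomial-time algorithm, given a Euclidean dataset, outputs a $(\bar c,0)$-searchable graph whose maximum (or average) out-degree is at most $\kappa/\varepsilon$ times the optimum over $(c,\varepsilon)$-searchable graphs.

- If $\varepsilon$ is a sufficiently small constant, or $\varepsilon=(\log n)^{-C}$ for a constant $C>0$, then $\mathsf P=\mathsf{NP}$.
- If $\varepsilon=2^{-(\log n)^{1-\beta}}$ for a constant $\beta\in(0,1)$, then $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{\operatorname{polylog}n})$.

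Both statements also hold when the objective is the worst-case number of distances evaluated by greedy search.

Every $(c,\varepsilon)$-searchable graph is $(c,0)$-searchable. The theorem therefore rules out every polylogarithmic approximation at rate zero, unless $\mathsf P=\mathsf{NP}$.

We first show that it suffices to make the problem hard for a single source. We then encode Label Cover at that source. Throughout, fix a rational $c_0\in(1,c)$ and write $\theta_0=\theta_{c_0}$.

### 5.1 From One Source to a Whole Graph

In this subsection the norm may be either $\ell_1$ or $\ell_2$.

**Definition 5.1 (Guides and Traps).** Let $\Gamma\subset\mathbb Q^d\setminus\{0\}$ be finite, and let $N\subseteq\Gamma$.

- $N$ is an *$\varepsilon_0$-guide* if, whenever $t\in\Gamma$ and $\|q\|>c_0\|q-t\|$, some $u\in N$ has $g_q(u)\ge\varepsilon_0g_q(t)$. Here $q$ may have additional coordinates, on which the points of $\Gamma$ are zero.
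- $N$ is a *trap* if there are $t\in\Gamma$ and $q\in\mathbb R^d$ with $\|q\|>2\bar c\|q-t\|$ and $\|q-u\|\ge\|q\|$ for all $u\in N$.

**Lemma 5.2.** Given $\Gamma$ of size $L\ge2$ and a rational $\varepsilon_0\in(0,\frac12]$, one can construct in polynomial time a dataset $P$ of $L^2$ points with the following properties.

1. If $\Gamma$ has an $\varepsilon_0$-guide of size at most $K$, then $P$ has a $(c,\varepsilon_0/4)$-searchable graph of maximum out-degree at most $2LK$. On this graph, greedy search stops after at most two moves.
2. If every subset of $\Gamma$ of size at most $K'$ is a trap, then every $(\bar c,0)$-searchable graph on $P$ has average out-degree at least $LK'/4$.

*Proof.* Choose a rational $\xi$ with
$$0<\xi\le\min\Big\{\frac{\varepsilon_0\theta_c^2}6,\ \frac{1-c_0/c}2,\ \frac1{4\bar c}\Big\}.$$
Let $P=\Gamma_1\cup\dots\cup\Gamma_L$, where $\Gamma_j$ is a copy of $\Lambda^j\Gamma$ in its own block of coordinates. Take the integer $\Lambda$ large enough that $\|x\|\le\frac\xi2\|y\|$ whenever $x\in\Gamma_i$, $y\in\Gamma_j$ and $i<j$. Polynomially many bits suffice for all coordinates.

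*Part 1.* Let $U$ be the union of the $L$ copies of the guide. Join each $s\in\Gamma_i$ to all other points of $\Gamma_i\cup U$. The out-degree is at most $L+LK\le2LK$. To check (1), let $t\in\Gamma_j$ and $\|q-s\|>c\|q-t\|$.

- If $j=i$, use the edge to $t$.
- If $j<i$, any $u\in U\cap\Gamma_j$ has $\|u-t\|\le\xi\|s\|\le\xi\|s-t\|$. Claim 2.1 gives $g_{s,q}(u)\ge g_{s,q}(t)/2$.
- If $j>i$, then $\|s\|\le\xi\|s-t\|\le2\xi\|q-s\|$. Hence $\|q\|\ge(1-2\xi)\|q-s\|>c_0\|q-t\|$, and some $u\in U\cap\Gamma_j$ has $g_q(u)\ge\varepsilon_0g_q(t)$. The functions $g_{s,q}$ and $g_q$ differ by the constant $\|q-s\|^2-\|q\|^2$. By Claim 2.1, its absolute value is at most $\frac{\varepsilon_0}2g_{s,q}(t)$. Therefore $g_{s,q}(u)\ge\frac{\varepsilon_0}2g_{s,q}(t)$.

The first greedy move from $\Gamma_i$ reaches a closest point of $\Gamma_i\cup U$. If that point lies in $\Gamma_i$, the search stops. Otherwise it is a closest point of $U$, lying in some $\Gamma_j$. A second move must then reach a point of $\Gamma_j$ that is closest in $\Gamma_j\cup U$, and the search stops there.

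*Part 2.* Suppose $s\in\Gamma_i$ has at most $K'$ out-neighbors in $\Gamma_j$ for some $j>i$. These form a trap, witnessed by some $q_0$ and $t$ in block $j$. Let $q=s+q_0$.

For every out-neighbor $u$ of $s$, block $j$ of $q-u$ is either $q_0$ or $q_0-u$. In both cases $\|q-u\|\ge\|q_0\|=\|q-s\|$, so greedy search is stuck at $s$. But $\|t\|\le2\|q_0\|$, and so
$$\|q-t\|\le\|s\|+\|q_0-t\|<2\xi\|q_0\|+\frac{\|q_0\|}{2\bar c}\le\frac{\|q-s\|}{\bar c}.$$
This contradicts searchability. The average out-degree is therefore at least $K'(L-1)/2\ge LK'/4$. ∎

### 5.2 Reduction from Label Cover

Take a Label Cover instance. Let $J=\lceil24\bar c^2\rceil$, let $M\ge9/\theta_0^2$ be an integer, and put $\lambda=1/(1+2M^2)$.

A *tuple* is a sequence $e=(v_1,\dots,v_J)\in V^J$ whose entries have a common neighbor. Two pairs $(v,\ell),(v',\ell')\in V\times\Sigma$ *agree* if $\pi_{vw}(\ell)$ and $\pi_{v'w}(\ell')$ are defined and equal for every common neighbor $w$. A *labeled tuple* is a tuple together with labels $\ell_1,\dots,\ell_J$ such that the pairs $(v_j,\ell_j)$ agree pairwise.

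We may assume that every tuple has such a labeling. This can be checked in polynomial time, and if it fails then the value is below $1$. Let $D$ be the number of labeled tuples plus $J|V||\Sigma|$.

**Definition 5.3 (The Label Cover Gadget).** Take distinct standard basis vectors $z$, $a_{j,v,i}$ and $f_{j,v,\ell}$, for $j\in[J]$, $v\in V$, $i\in[D]$ and $\ell\in\Sigma$. The set $\Gamma$ contains three kinds of points.

- For each tuple $e$ and each $i\in[D]$, the *target* $\ t_{e,i}=z+\sum_ja_{j,v_j,i}$.
- For all $j,v,\ell,i$, the *label point* $\ u_{j,v,\ell,i}=\lambda\,(a_{j,v,i}+Mf_{j,v,\ell})$.
- For each labeled tuple, the *connector* $\ \lambda\big(z-M\sum_jf_{j,v_j,\ell_j}\big)$.

The size of $\Gamma$ is polynomial and does not depend on $M$. A label point has a small component toward some targets and a large component in a label direction. A connector cancels the large components of $J$ label points, provided that their labels agree.

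**Claim 5.4.** If the instance has value $1$, then $\Gamma$ has an $\varepsilon_0$-guide of size at most $K=2DJ|V|$, where $\varepsilon_0=\lambda/(J+1)$.

*Proof.* Let $\ell(\cdot)$ satisfy every edge. Let $N$ consist of all connectors, all label points with $i=1$, and all points $u_{j,v,\ell(v),i}$. Then $|N|\le D+DJ|V|\le K$. We check the guide condition for each kind of point $t\in\Gamma$.

If $t$ is a connector, take $u=t$.

If $t=u_{j,v,\ell,i}$, take $u=u_{j,v,\ell,1}$. Then $\|u-t\|\le(\sqrt2/M)\|t\|$. Claim 2.1 and the lower bound on $M$ give $g_q(u)\ge g_q(t)/2$.

If $t=t_{e,i}$, consider the $J$ points $u_{j,v_j,\ell(v_j),i}$ and the connector with the same labels. These $J+1$ points of $N$ sum to $\lambda t$. With all coefficients $\beta_u=1/\lambda$,
$$\sum_u\beta_u\|u\|^2=\lambda(J+1+2JM^2)\le J+1=\|t\|^2.$$
By Claim 2.3, one of these points has gain at least $\varepsilon_0g_q(t)$. ∎

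**Claim 5.5.** If the instance has value at most $1/(J^2M^4)$, then every $N\subseteq\Gamma$ of size at most $K'=M^2D|V|/J$ is a trap.

*Proof.* Choose $i\in[D]$ such that $N$ contains at most $M^2|V|/J$ targets and label points with index $i$. We form lists $S_{j,v}\subseteq\Sigma$ as follows.

- For each $u_{j,v,\ell,i}\in N$, put $\ell$ in $S_{j,v}$.
- For each $t_{e',i}\in N$, choose a pairwise agreeing labeling of $e'=(v'_1,\dots,v'_J)$, and put its $j$th label in $S_{j,v'_j}$ for every $j$.

The lists have total size at most $M^2|V|$.

For a tuple $e$, let $\sigma(e)=\sum_j|S_{j,v_j}|$. Call $e$ *matched* at positions $j\ne j'$ if $(v_j,\ell)$ and $(v_{j'},\ell')$ agree for some $\ell\in S_{j,v_j}$ and $\ell'\in S_{j',v_{j'}}$. We claim that some tuple with $\sigma(e)\le2M^2$ is not matched at any pair of positions.

Draw $w\in W$ from its marginal distribution. Draw $v_1,\dots,v_J$ independently from the edge distribution conditioned on $w$. Each $v_j$ is uniform on $V$, so $\mathbb E\,\sigma(e)\le M^2$. Thus $\sigma(e)\le2M^2$ with probability at least $1/2$.

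If the claim fails, there are fixed positions $j\ne j'$ such that, with probability more than $1/J^2$, the tuple is matched at $j,j'$ and has $\sigma(e)\le2M^2$. On this event, $|S_{j,v_j}|\,|S_{j',v_{j'}}|\le M^4$.

Now label each $v\in V$ uniformly from $S_{j,v}$. To label $w\in W$, draw a neighbor $v'$ from its conditional distribution, draw $\ell'$ uniformly from $S_{j',v'}$, and use $\pi_{v'w}(\ell')$. Use arbitrary labels when a list is empty or the map is undefined. For a random edge $(v,w)$, the triple $(w,v,v')$ is distributed as $(w,v_j,v_{j'})$. The edge is therefore satisfied with probability more than $1/(J^2M^4)$, a contradiction.

Fix an unmatched tuple $e$ with $\sigma(e)\le2M^2$, and define
$$q=-z+\sum_ja_{j,v_j,i}-\frac1M\sum_j\sum_{\ell\in S_{j,v_j}}f_{j,v_j,\ell}.$$
Then $\|q-t_{e,i}\|^2=4+\sigma(e)/M^2\le6$, whereas $\|q\|^2\ge J+1>24\bar c^2$. Hence $\|q\|>2\bar c\|q-t_{e,i}\|$. It remains to show that $\langle q,x\rangle\le0$ for every $x\in N$, since this implies $\|q-x\|\ge\|q\|$.

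- Let $x=u_{j,v,\ell,i'}$. Its $a$-coordinate contributes $\lambda$ if $v=v_j$ and $i'=i$, and $0$ otherwise. In the first case $\ell\in S_{j,v_j}$, so its $f$-coordinate contributes $-\lambda$. The $f$-coordinate never contributes positively.
- Let $x$ be a connector. Then $\langle q,x\rangle=\lambda(\nu-1)$, where $\nu$ counts the positions $j$ at which it uses the vertex $v_j$ with a label in $S_{j,v_j}$. Its labels agree pairwise and $e$ is unmatched, so $\nu\le1$.
- Let $x=t_{e',i'}$. If $i'\ne i$, the inner product is $-1$. If $i'=i$, it is $\nu-1$, where $\nu$ counts the positions at which $e'$ and $e$ coincide. An agreeing labeling of $e'$ was added to the lists, so again $\nu\le1$. ∎

*Proof of Theorem 4.* Apply Lemma 5.2 to the gadget. The number of points $n=|\Gamma|^2$ is polynomial in the size of the Label Cover instance and does not depend on $M$. We can therefore first determine $\varepsilon=\varepsilon(n)$, and then let $M$ be the largest integer with
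$$(1+2M^2)(J+1)\le\frac1{4\varepsilon}.$$
For small $\varepsilon$, this gives
$$M\ge9/\theta_0^2,\qquad M^2=\Theta(1/\varepsilon),\qquad\varepsilon\le\varepsilon_0/4,\qquad\varepsilon^2\le\frac1{J^2M^4}.$$

If the value is $1$, Claim 5.4 and Lemma 5.2 give a $(c,\varepsilon)$-searchable graph of maximum out-degree at most $2LK$. Greedy search on it scans at most three neighborhoods, so it evaluates at most $7LK$ distances.

If the value is at most $\varepsilon^2$, Claim 5.5 and Lemma 5.2 show that every $(\bar c,0)$-searchable graph has average out-degree at least
$$\frac{LK'}4=\frac{M^2}{8J^2}\,LK.$$
Its maximum out-degree and its worst-case number of distance evaluations are at least as large. All three objectives thus have a gap of $\Omega(1/\varepsilon)$. For small enough $\kappa$, the assumed algorithm distinguishes value $1$ from value at most $\varepsilon^2$.

For constant or inverse-polylogarithmic $\varepsilon$, that task is NP-hard by the first part of Lemma 2.4, with a sufficiently large exponent. For $\varepsilon=2^{-(\log n)^{1-\beta}}$, use the second part with $k=\lceil(\log m)^{1/\beta}\rceil$. Then $n=m^{O(k)}$ is quasipolynomial and $\log(1/\varepsilon)=O(k^{1-\beta^2})=o(k)$. The soundness $2^{-\Omega(k)}$ is therefore at most $\varepsilon^2$ for large $m$. ∎

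## 6 Polynomial Hardness in $\ell_1$

In this section, data and queries lie in $\mathbb R^d$, and Definition 1.1 uses the $\ell_1$ norm. The gain is no longer affine in the query, and finding a stuck query becomes a combinatorial problem.

**Theorem 5.** Let $\bar c\ge c>1$ and $\beta\in(0,\frac12)$ be constants. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm for $\ell_1$ datasets outputs a $(\bar c,0)$-searchable graph whose maximum (or average) out-degree is within $n^{1/2-\beta}$ of the optimum over $(c,n^{-\beta})$-searchable graphs. In particular, no approximation factor polynomial in $\log n$ and $1/\varepsilon$ is achievable.

*Proof.* Choose a rational $\gamma\in(0,\frac1{2\bar c})$ with $(1-\gamma)^2(1+c_0)\ge2$. Take an $r$-uniform hypergraph on $[m]$ from Lemma 2.5. Let $R=m^A$, where $A>r/\beta$ is an integer constant.

Using standard basis vectors $x_1,\dots,x_m,y,w_1,\dots,w_R$, let $\Gamma$ consist of the points
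$$t_j=\sum_{i=1}^mx_i+m\,w_j\quad(j\in[R]),\qquad u_F=\gamma\Big(\sum_{i\in F}x_i+(r-1)y\Big)\quad(F\text{ a hyperedge}).$$

*Suppose every vertex cover has size at least $(1-\gamma)m$.* We show that the points $u_F$, of which there are at most $m^r$, form a guide. Each $u_F$ serves itself as a target, so let $\|q\|>c_0\|q-t_j\|$. Let $S$ be the set of $i\in[m]$ for which the $x_i$-coordinate of $q$ is less than $\gamma$.

Expand $\|q\|-c_0\|q-t_j\|$ coordinate by coordinate. Each term is at most the corresponding coordinate of $t_j$. For $i\in S$, the term is at most $\gamma-c_0(1-\gamma)$. Therefore
$$0<2m-|S|(1-\gamma)(1+c_0),$$
which gives $|S|<(1-\gamma)m$. Some hyperedge $F$ is thus disjoint from $S$, and
$$\|q\|-\|q-u_F\|\ge\gamma r-\gamma(r-1)=\gamma.$$
It follows that $g_q(u_F)\ge\gamma\|q\|$. By Claim 2.1, $g_q(t_j)\le\|q\|^2\le2m\|q\|/\theta_0$. Hence we have an $\varepsilon_0$-guide with $\varepsilon_0=\gamma\theta_0/(2m)$.

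*Suppose $S$ is a vertex cover of size at most $\gamma m$.* Any set $N\subseteq\Gamma$ of size at most $R-1$ omits some $t_j$. Let $q=t_j-\sum_{i\in S}x_i$. Then $\|q\|\ge m>2\bar c\|q-t_j\|$.

For $j'\ne j$ we have $\|q-t_{j'}\|\ge2m\ge\|q\|$. Every hyperedge $F$ meets $S$, so
$$\|q\|-\|q-u_F\|=\gamma\big(|F\setminus S|-|F\cap S|-(r-1)\big)<0.$$
Thus $N$ is a trap.

Now apply Lemma 5.2 with $K=m^r$ and $K'=R-1$. The dataset has $n$ points, where $R^2\le n\le4R^2$. For large $m$, the rate $\varepsilon_0/4$ is at least $n^{-\beta}$, and the gap $K'/(8K)$ exceeds $n^{1/2-\beta}$. An algorithm as in the statement would therefore distinguish the two cases of Lemma 2.5. ∎
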